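# The Smoothing Error in Digital Total Variation Image Recovery

Claude

*Autonomous unpublished manuscript*

Abstract—**Total variation is often replaced by a differentiable surrogate with parameter $\varepsilon$, and the standard bound on the resulting change in the solution is $O(\sqrt\varepsilon)$. We determine the worst-case root mean square denoising error, up to logarithmic factors, for the usual isotropic forward-difference model on an $M\times M$ grid, with continuum scaling and uniformly bounded data. It is at most of order $\varepsilon^{3/4}+\varepsilon^{1/2}M^{-1/3}$ for Huber smoothing and $\varepsilon^{3/5}+\varepsilon^{1/2}M^{-1/6}$ for square root smoothing. Both orders are attained when $M$ and the data bound are large enough, $\varepsilon$ is small, and $\ln(2M/\varepsilon)\le M^{1/7}$. The upper bounds extend to the blurred error in restoration problems with a bounded backprojected residual. As a consequence, accelerated gradient descent on the Huber surrogate solves the unaltered denoising problem to accuracy $\eta$ in $O(M\eta^{-2/3}+M^{2/3}\eta^{-1})$ iterations, up to logarithms. The standard first-order guarantee is $O(M\eta^{-1})$.**

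Keywords— **Denoising, Huber function, level lines, nondifferentiable optimization, restoration, smoothing, total variation.**

## I. Introduction

Many digital denoising and restoration problems take the form

$$\text{Find } x^*\in\mathbb R^N \text{ minimizing } J(x)+\tfrac12\|Lx-y\|^2, \tag{1}$$

where $y$ is the recorded image, $L$ is a linear operator, and $J$ is the isotropic total variation [15]. This is the Lagrangian form of the constrained program of Combettes and Luo [8, Section IV]. Since $J$ is not differentiable, it is common to choose a smooth surrogate $J_\varepsilon$ [1], [17] and to solve instead

$$\text{Find } x_\varepsilon\in\mathbb R^N \text{ minimizing } J_\varepsilon(x)+\tfrac12\|Lx-y\|^2. \tag{2}$$

The level set method of [8] was designed to avoid this substitution. Two of the objections raised there lead to quantitative questions.

- How far can $x_\varepsilon$ be from $x^*$?
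- An accurate surrogate is stiff. Does this make (2) a slower route to $x^*$ than a method that treats (1) directly?

Convexity gives an error of order $\sqrt\varepsilon$, and with this estimate smoothing has no advantage over direct methods. A better estimate must use the geometry of level lines. The difficulty is that the digital isotropic total variation does not satisfy the coarea formula, so that (1) does not split into problems for individual level sets.

The purpose of this paper is to answer both questions for the digital model itself, with the discretization and boundary terms of [8]. We obtain the joint dependence of the worst-case error on $\varepsilon$ and on the resolution, up to logarithmic factors. It has two regimes, and the second is caused by the pixel grid. In both, the error is small enough for smoothing to improve on the standard guarantees for direct first-order methods.

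Section II contains the background and assumptions. The error bounds are stated in Section III and applied to the complexity of denoising in Section IV. Proofs are collected in Appendix A.

## II. Mathematical foundation

### A. Basic facts

An image has $N=M^2$ pixels $c=(i,j)$, where $0\le i,j\le M-1$ and $M\ge2$. We put

$$(Dx)_c=M\big(x^{i+1,j}-x^{i,j},\;x^{i,j+1}-x^{i,j}\big),$$

a component being $0$ if it refers to a pixel outside the grid. A *field* $q$ assigns a vector $q_c\in\mathbb R^2$ to each pixel, with the same components equal to $0$. It is *admissible* if $|q_c|\le1$ for every $c$.

Scalar products of images and fields are averages over the pixels. Thus $\|\cdot\|$ is the root mean square norm, while $\|\cdot\|_\infty$ is the largest modulus of a component. The objectives are

$$J(x)=\frac1N\sum_c|(Dx)_c|,\qquad J_\varepsilon(x)=\frac1N\sum_c\Phi\big((Dx)_c\big),\qquad \Phi(\xi)=\varepsilon\varphi(|\xi|/\varepsilon).$$

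This scaling corresponds to sampling the unit square. A weight in front of $J$ can be absorbed by rescaling $y$ and $\varepsilon$.

For a set $E$ of pixels, let $|\partial E|$ be the number of adjacent pairs that it separates. Then

$$\min\{|E|,N-|E|\}\le|\partial E|^2. \tag{3}$$

Indeed, if $|\partial E|<M$, some row and some column are uncut. All uncut rows and columns then lie on the same side, and the other side is confined to the intersections of cut rows with cut columns.

Gale's theorem [9] states that demands with zero sum can be met by a flow of size at most $t$ on each edge if the net demand of every set $E$ has modulus at most $t|\partial E|$. With (3) and the Cauchy–Schwarz inequality, it provides for every field $d$ a field $r$ such that

$$D^Tr=D^Td\quad\text{and}\quad\|r\|_\infty\le\|D^Td\|. \tag{4}$$

### B. Standing assumptions

We take $0<\varepsilon\le1$ and put $K=\ln(2M/\varepsilon)$. The function $\varphi$ is even, convex, and differentiable, with $|\varphi'|\le1$. For some $\alpha\in\,]0,1]$,

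$$(\forall t\ge0)\quad t\big(1-\varphi'(t)\big)\le\big(1-\varphi'(t)\big)^\alpha. \tag{5}$$

*Huber smoothing*, $\varphi'(t)=\min\{t,1\}$ for $t\ge0$, satisfies (5) with $\alpha=1$. *Square root smoothing*, $\varphi(t)=\sqrt{1+t^2}$, satisfies it with $\alpha=1/2$.

The images $x^*$ and $x_\varepsilon$ are any solutions to (1) and (2). We assume that $\|L\|\le1$ and that, for some $\Lambda\ge1$,

$$\|y\|\le\Lambda\quad\text{and}\quad\|L^T(y-Lx_\varepsilon)\|_\infty\le\Lambda. \tag{6}$$

In denoising ($L=\mathrm{Id}$), (6) holds whenever $\|y\|_\infty\le\Lambda/2$, since clipping an image to the range of $y$ does not increase $J_\varepsilon$. For bounded data and a uniform blur whose width is a fixed fraction of the image, it follows from $\|y-Lx_\varepsilon\|\le\|y\|$, with $\Lambda$ independent of $M$ and $\varepsilon$.

Constants denoted by $C$, $C_0$, $C_1,\dots$ depend at most on $\Lambda$.

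### C. The classical estimate

Put $p_c=\nabla\Phi((Dx_\varepsilon)_c)$. The field $p$ is admissible and $D^Tp=L^T(y-Lx_\varepsilon)$. Likewise, some admissible $p^*$ satisfies $D^Tp^*=L^T(y-Lx^*)$ and $\langle p^*\mid Dx^*\rangle=J(x^*)$. Define

$$\theta_c=1-|p_c|,\qquad\gamma_c=|(Dx_\varepsilon)_c|\,\theta_c,\qquad\delta=\|L(x_\varepsilon-x^*)\|.$$

By (5), $\gamma_c\le\varepsilon\theta_c^\alpha$. Moreover, $\|D^T(p^*-p)\|\le\delta$ and

$$\delta^2=\langle p^*-p\mid D(x_\varepsilon-x^*)\rangle\le\langle p^*-p\mid Dx_\varepsilon\rangle\le\frac1N\sum_c\gamma_c\le\varepsilon. \tag{7}$$

We also record that

$$J(x_\varepsilon)\le\langle y-Lx_\varepsilon\mid Lx_\varepsilon\rangle+\varepsilon\le\Lambda^2/4+1. \tag{8}$$

### D. Level lines as walks

We use the planar dual of the pixel grid, drawn on the sphere. Its vertex $(i,j)$, $0\le i,j\le M-2$, is the unit square whose lower left corner is pixel $(i,j)$. Indices outside this range designate a single exterior vertex $\infty$.

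The two differences at pixel $c=(i,j)$, when present, correspond to the dual edges from $(i,j-1)$ and from $(i-1,j)$ to $(i,j)$. We say that the vertex $(i,j)$ *owns* this pixel and these edges. The *flux* of a field $q$ along them is $q_{c,1}$ and $-q_{c,2}$, respectively, and changes sign when the direction is reversed. Thus the horizontal and vertical fluxes form the vector $\widehat q_c=(-q_{c,2},q_{c,1})$. The counterclockwise circulation around a pixel is the value there of $-D^Tq/M$.

Orient each edge $e$ so that the flux $w_e$ of $Dx_\varepsilon$ is nonnegative. A *walk* follows edges with $w_e>0$ in their direction, and may have no steps. A *cycle* is a simple closed walk. For a walk $I$, we write $|I|$ for its number of steps and $\int_Iq$ for the total flux of $q$. Three properties will be used.

- At each vertex $f$, the incoming and outgoing weights $w_e$ have the same sum $\pi(f)$.
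- The flux of $p$ is nonnegative on every step.
- If a cycle $I$ has the set $E$ of pixels on one side, then (6) gives

$$\int_Ip\le\frac\Lambda M\min\{|E|,N-|E|\}\le\Lambda M. \tag{9}$$

## III. The smoothing error

### A. Description

The estimate (7) charges for the slack $\theta_c$ at every pixel. On a closed level line, however, the total flux of $p^*-p$ is determined by $D^T(p^*-p)$, which is itself of the size of the error. We exploit this cancellation on lines that cross regions with substantial slack. Where long lines can avoid such regions, we show that the total slack is small.

Individual digital level lines are unsuitable for this argument, because the optimality condition couples the two differences at each pixel. We replace them by a random walk guided by the weights $w_e$.

### B. Main results

Set

$$\mathcal E=\varepsilon^{3/(6-2\alpha)}+\varepsilon^{1/2}M^{-\alpha/3}.$$

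**Theorem 1** *Under the assumptions of Section II-B, $\|L(x_\varepsilon-x^*)\|\le CK\mathcal E$.*

**Theorem 2** *Let $L=\mathrm{Id}$ and consider Huber smoothing ($\alpha=1$) or square root smoothing ($\alpha=1/2$). There are absolute positive constants $\Lambda_0,M_0,\varepsilon_0,c_0$ with the following property. If $M\ge M_0$, $\varepsilon\le\varepsilon_0$, and $K\le M^{1/7}$, then some image $y$ with $\|y\|_\infty\le\Lambda_0$ gives*

$$\|x_\varepsilon-x^*\|\ge c_0\,\mathcal E/K.$$

In this range, the worst-case denoising error is therefore as follows, up to logarithmic factors.

| Smoothing | Threshold for $\varepsilon$ | Above the threshold | Below the threshold |
|---|---|---|---|
| Huber | $M^{-4/3}$ | $\varepsilon^{3/4}$ | $\varepsilon^{1/2}M^{-1/3}$ |
| Square root | $M^{-5/3}$ | $\varepsilon^{3/5}$ | $\varepsilon^{1/2}M^{-1/6}$ |

### C. Ingredients of the upper bound

By (7), we may suppose that $Dx_\varepsilon\ne0$. Put $\Pi=\sum_f\pi(f)$. Let $(X_t)$ be the stationary Markov chain with law $\pi/\Pi$ that leaves $f$ along $e$ with probability $w_e/\pi(f)$.

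Let $\gamma(f)$ be the sum of the $\gamma_c$ over the pixels owned by $f$, and put $g=\gamma/\pi$ where $\pi>0$. Then $0\le g\le2$. For a walk $I$, let $\Gamma(I)$ be the sum of $g$ over the starting vertices of its steps.

**Proposition 3** *Let $\xi_e$ be either the flux along $e$ of $q-p$, for a fixed admissible $q$, or $1/4$ minus the flux of $p$. If $I$ is the part of the chain between two fixed times, then*

$$(\forall u>0)\quad\mathsf P\Big(\sum_{e\in I}\xi_e>2\Gamma(I)+6+8u\Big)\le2\exp(-u).$$

Given a set $\mathcal Q$ of admissible fields, call a walk *$\tau$-tight* if each of its subwalks $I$ satisfies

$$\frac{|I|}4-\int_Ip\le\tau\quad\text{and}\quad(\forall q\in\mathcal Q)\ \ \int_I(q-p)\le\tau. \tag{10}$$

Concatenating a $\tau$-tight walk and a $\tau'$-tight walk gives a $(\tau+\tau')$-tight walk. The next result says that long tight walks end in a set with little slack.

**Proposition 4** *For every $\tau\ge1$, there are a set $\mathcal Q_\tau$ of at most $CN$ admissible fields and a set $B_\tau$ of vertices such that the following holds.*

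(i) *Every walk that is $\tau$-tight for $\mathcal Q_\tau$ and has more than $200(\tau M^2)^{1/3}$ steps ends in $B_\tau$.*

(ii) *The sum of $\theta_c$ over the pixels owned by $B_\tau$ is at most $CKN(\tau/M)^{2/3}$.*

The last ingredient uses planarity. Its point is that the bound does not depend on the lengths of the tight pieces.

**Proposition 5** *Suppose that $p^*\in\mathcal Q$, $1\le\tau\le M$, $D^Tr=D^T(p^*-p)$, and $\|r\|_\infty\le\tau/M$. Let $W_1\subset W_2$ be sets of vertices such that every $\tau$-tight walk starting in $W_1$ ends in $W_2$. Let $Y$ be a closed walk made of $k$ pieces, each of which is $\tau$-tight or has no vertex in $W_2$. Then*

$$\int_Yr\le C\tau k+\frac\tau M\,m(Y),$$

*where $m(Y)$ counts the steps of $Y$ that start outside $W_1$.*

### D. Comparisons with existing estimates

Convergence of smoothed solutions was studied in [1]. The square root estimate is standard and underlies, for instance, the choice of $\varepsilon$ in [2, Section 6]. We know of no earlier improvement of it that is uniform in the resolution for the digital isotropic model.

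Discretization errors are analyzed in [4], [16]. Passing through the continuous problem by means of such results leaves an additive term that does not vanish with $\varepsilon$, and so cannot give Theorem 1. In [4], an energy error of order $M^{-2/3}$ is found for a diagonal edge. Our second lower bound construction exploits the same asymmetry of forward differences, at the same scale. Discretizations that do satisfy a coarea formula are treated in [6].

Several devices are borrowed. The passage from flows to potentials on the planar dual is classical [11], as is loop erasure [12]. Proposition 3 adapts the forward–backward martingale decomposition of [13]. Proposition 4 is modeled on the semiconcavity of distance functions [5], with a soft minimum in place of the minimum.

## IV. Application to the complexity of denoising

For $L=\mathrm{Id}$, the accelerated dual and primal–dual methods of [3], [7] reach $\|x-x^*\|\le\eta$ in $O(M/\eta)$ iterations of cost $O(N)$. These are the best such guarantees known to us. Smoothing combined with (7) gives the same order, up to a logarithm. Theorem 1 gives a smaller one.

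**Corollary 6** *Let $L=\mathrm{Id}$, $\|y\|_\infty\le\Lambda/2$, $0<\eta\le1$, and $K_0=\ln(2M/\eta)$. Use Huber smoothing with*

$$\varepsilon=c_\Lambda K_0^{-2}\min\{\eta^{4/3},\eta^2M^{2/3}\},$$

*where $c_\Lambda>0$ is sufficiently small. Then Nesterov's accelerated gradient method for* (2)*, started at $0$, produces an image $x$ with $\|x-x^*\|\le\eta$ in at most*

$$CK_0^2\big(M\eta^{-2/3}+M^{2/3}\eta^{-1}\big)$$

*iterations of cost $O(N)$.*

Up to logarithms, the gain is a factor $\min\{M,1/\eta\}^{1/3}$. This compares worst-case guarantees for first-order methods. Interior point methods [10] depend only logarithmically on $\eta$, but solve a linear system at each step.

## V. Conclusion

We have determined, up to logarithmic factors and in the range of Theorem 2, the worst-case effect of the two usual smoothings on digital total variation denoising. The error is small enough to offset the stiffness of the surrogate. The constants depend on $\Lambda$, so no gain is claimed when the regularization weight stays fixed in pixel units as $M$ grows. The exact logarithmic factors remain open, as does the error before blurring in restoration problems.

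## Appendix A – Proofs

*Proof of Proposition 3:* Note that $|\xi_e|\le2$. We first show that the edges of each pixel $c$ satisfy

$$\sum_{e\text{ of }c}w_e\big(\xi_e+\xi_e^2/4\big)\le2\gamma_c. \tag{A1}$$

Write $(Dx_\varepsilon)_c=m\nu$ with $m>0$ and $|\nu|=1$, so that $p_c=(1-\theta_c)\nu$. In the first case, the left side is at most $m(\nu\cdot(q_c-p_c)+|q_c-p_c|^2/4)$, and

$$\nu\cdot(q_c-p_c)\le\theta_c-\tfrac12|q_c-\nu|^2,\qquad\tfrac14|q_c-p_c|^2\le\tfrac12|q_c-\nu|^2+\tfrac12\theta_c^2.$$

In the second case, it is at most $m(\sqrt2/4+9\sqrt2/64-|p_c|)\le m\theta_c$. This proves (A1).

Split $\xi=\xi^++\xi^-$, where $\xi^+$ is supported on the edges owned by their tail and $\xi^-$ on those owned by their head. Put

$$a^\pm(f)=\frac1{\pi(f)}\sum_{e\text{ owned by }f}w_e\big(\xi_e^\pm+(\xi_e^\pm)^2/4\big).$$

Then $|a^\pm|\le3$, and $a^++a^-\le2g$ by (A1).

Let $e_t$ be the step from $X_t$ to $X_{t+1}$. Since $\exp s\le1+s+s^2$ for $|s|\le1$, successive conditioning yields

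$$\mathsf E\exp\Big(\tfrac14\sum_t\big(\xi^+_{e_t}-a^+(X_t)\big)\Big)\le1.$$

Given $X_{t+1}=f$ and the later steps, $e_t$ equals an incoming edge $e$ with probability $w_e/\pi(f)$. Conditioning backward therefore gives the same bound for $\sum_t(\xi^-_{e_t}-a^-(X_{t+1}))$. Each of the two sums exceeds $4u$ with probability at most $\exp(-u)$. Finally, $\sum_t(a^+(X_t)+a^-(X_{t+1}))\le2\Gamma(I)+6$. ∎

*Proof of Proposition 4:* If $\tau/M$ exceeds a small constant depending on $\Lambda$, take $B_\tau$ to be the set of all vertices. Otherwise put $R=(\tau M^2)^{1/3}/\Lambda$.

*Step 1: covering.* Place in $B_\tau$ the vertex $\infty$ and the vertices within $C\tau$ of the border. They own at most $C\tau M$ pixels, which is compatible with (ii).

Cover the remaining vertices by squares $Q$ whose integer half-sides $\rho\le R$ are comparable to the smaller of $R$ and the distance to the border. We can arrange that the concentric square $10Q$ lies in the grid and that $\omega=\tau/\rho$ is less than a small absolute constant. Summing over dyadic layers gives $\sum_Q\rho\le C(N/R+M\ln(M/\tau))$. Hence

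$$\sum_Q\tau\rho\le CN(\tau/M)^{2/3}. \tag{A2}$$

Fix one square $Q$.

*Step 2: comparison fields.* Each pixel surrounded by $10Q$ is a unit square of the dual grid. Let $H$ equal the circulation of $p$ on each such square, and $0$ elsewhere. Then $|H|\le\sigma=\Lambda/M$, and $\sigma^2\rho^3\le\tau$.

Let $\overline H$ be the convolution of $H$ with a standard radial mollifier of radius $\sqrt\rho$. The Dirac mass minus this mollifier is the curl of an azimuthal vector field that is supported in the same disk and bounded by $1/(2\pi|z|)$. Convolving that field with $H$ gives a continuous vector field $A_0$ with

$$\operatorname{curl}A_0=H-\overline H,\qquad|A_0|\le C\sigma\sqrt\rho\le C\omega.$$

For a vertex $a$ on the boundary of $3Q$, put $s=|z-a|$, $n_a=(z-a)/s$, and

$$A_a(z)=(z-a)^\perp\int_0^1t\,\overline H\big(a+t(z-a)\big)\,dt.$$

This vector field is orthogonal to $n_a$ and has curl $\overline H$. For $s\le20\rho$ it satisfies $|A_a|^2\le C\omega$ and is $C\omega$-Lipschitz. These constants are absolute, so we may assume that $|A_a|+|A_0|\le1/10$ there.

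On the edges owned by $10Q$, define the flux of $q_a$ as the line integral of

$$\kappa(s)n_a+A_a+A_0,\qquad\kappa(s)=\max\{0,1-C_0\tau/s\}.$$

Put $q_a=p$ elsewhere. If $s\ge2C_0\tau$, then $\widehat q_a=\kappa n_a+A_a+O(\tau/s)$, with a constant independent of $C_0$. Since $|\kappa n_a+A_a|\le\kappa+C\omega$, we get $|\widehat q_a|\le1$ for large $C_0$. If $s<2C_0\tau$, both components of $\widehat q_a$ have modulus at most $7/10$.

Thus $q_a$ is admissible. For $s>0$ it satisfies $\frac12|n_a-\widehat q_a|^2\le1-n_a\cdot\widehat q_a\le C\tau/s$. Since $1-n_a\cdot\widehat p\ge\max\{\theta,\frac12|n_a-\widehat p|^2\}$, the vector $\xi_a=\widehat q_a-\widehat p$ obeys

$$n_a\cdot\xi_a\ge\theta/2+|\xi_a|^2/8-C\tau/s. \tag{A3}$$

Let $\mathcal Q_\tau$ consist of the fields $q_a$ for all $Q$ and $a$. By (A2), there are at most $CN$ of them.

*Step 3: proof of* (i). The field $q_a-p$ has no circulation in $10Q$. It therefore has a potential $\psi_a$ with $\psi_a(a)=0$ and

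$$\psi_a(f)-\psi_a(f-\mathbf e_i)=\xi_{a,i}(f),$$

where $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. Add to $B_\tau$ the vertices of $Q$ at which $\min_a\psi_a\le\tau$.

The flux of $p$ minus the line integral of $A_a+A_0$ also has a potential, with increments at most $2$. A walk $I$ in $3Q$ thus satisfies $\int_Ip\le|I|/8+24\rho$. If it is tight, then $|I|\le200\rho$. A longer tight walk ending at $f\in Q$ must enter $3Q$ for the last time at some boundary vertex $a$. By (10), $\psi_a(f)\le\tau$.

*Step 4: a lower bound on the potentials.* Put $T=C_1\tau$, with $C_1$ large, and $E_a=\exp(-\psi_a/T)$. Write $\operatorname{div}F(f)=\sum_i(F_i(f)-F_i(f-\mathbf e_i))$.

Take $F=E_as^{-k}n_a$, with $F(a)=0$. The sum of $\operatorname{div}F$ over the square of half-side $6\rho$ centered at $a$ is nonnegative, because $F$ points outward. On the other hand, $E_a(f-\mathbf e_i)=E_a(f)\exp(\xi_{a,i}/T)$, and the product rule gives

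$$\operatorname{div}F\le E_as^{-k}\Big(-\frac{n_a\cdot\xi_a}T+\frac{|\xi_a|^2}{T^2}\Big)+E_as^{-k-1}\Big(4-\frac{k+1}2+O_k(1/s)\Big).$$

By (A3), the first term is at most $CE_as^{-k-1}$. Fix $k$ large and then $s_0$ large. We obtain $\operatorname{div}F\le-E_as^{-k-1}$ for $s\ge s_0$, while the terms with $s<s_0$ have a bounded sum. Hence $E_a\le CM^{k+1}$ on $3Q$. With $Z=\sum_aE_a$, it follows that

$$\ln(1+Z)\le CK\quad\text{on }3Q. \tag{A4}$$

*Step 5: proof of* (ii). Fix a vertex $f\in2Q$, so that $s\ge\rho$ for every $a$. Let $[\cdot]$ denote averaging over $a$ with weights $E_a/Z$. Let $h,h',h''$ be the values of $t\mapsto\ln(1+\exp t)$ and its derivatives at $\ln Z$. Then $0\le h''\le h'\le h$. Put $S=[|\xi|^2]$ and $V=[|\xi-[\xi]|^2]\le S$.

Let $\Psi_i(u)$ be the value of $h[n_i]$ when each $E_a$ is replaced by $E_a\exp(u\xi_{a,i})$. Differentiation gives

$$\Psi_i'=h'[\xi_i][n_i]+h\operatorname{Cov}(n_i,\xi_i).$$

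Since $\widehat p$ does not depend on $a$ and $|n_a-\widehat q_a|^2\le C\omega$, we have $\sum_i\operatorname{Cov}(n_i,\xi_i)\ge V/2-C\omega$. Together with (A3), this yields

$$\sum_i\Psi_i'(0)=h'[n\cdot\xi]+(h-h')\sum_i\operatorname{Cov}(n_i,\xi_i)\ge\frac{h'\theta}2+\frac{h'S+hV}{16}-Ch\omega.$$

Next,

$$\Psi_i''=\big(h''[\xi_i]^2+h'\operatorname{Var}\xi_i\big)[n_i]+2h'[\xi_i]\operatorname{Cov}(n_i,\xi_i)+h\big[(n_i-[n_i])(\xi_i-[\xi_i])^2\big].$$

For $0\le u\le1/T$, the weights, $h$, and $h'$ change by bounded factors. Hence $|\Psi_i''(u)|\le C(h'S+hV)$, with the right side evaluated at $u=0$. For large $C_1$, Taylor's formula gives

$$\sum_i\big(\Psi_i(1/T)-\Psi_i(0)\big)\ge\frac1T\Big(\frac{h'\theta}2-Ch\omega\Big). \tag{A5}$$

Let $\chi$ be a $C/\rho$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of $2Q$. The divergence of $\chi h[n]$ has sum zero. Both $\chi$ and $n_a$ change by $O(1/\rho)$ in one step. By (A4), the negative of this divergence therefore equals $\chi$ times the left side of (A5), up to $O(K/\rho)$. Summation gives

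$$\sum_{f\in Q}h'\theta\le CK\tau\rho.$$

Where $\min_a\psi_a\le\tau$, we have $h'=Z/(1+Z)\ge1/4$. Now (ii) follows from (A2). ∎

*Proof of Proposition 5:* On closed walks, $r$ and $p^*-p$ have the same flux. In particular, a closed tight walk has $\int r\le\tau$.

*Step 1: one tight piece.* Let $A=(f_0,\dots,f_l)$ be tight. Suppose that some walk from $f_l$ to $f_0$ meets $A$ only in $\{f_0,f_l\}$. We claim that

$$\int_Ar\le C\tau. \tag{A6}$$

This is clear if $f_0=f_l$. Otherwise, after removing two closed subwalks, we may assume that $A$ visits each endpoint once. We may also take the return walk to be simple.

Call a cycle *large* if each of its sides contains at least $(M/8\Lambda)^2$ pixels. By (3) and (9), every other cycle $I$ has $\int_Ip\le|I|/8$.

Put $t_0=0$. Given $t_i<l$, define the following.

- $s_i$ is the first time at which the edges of $A[t_i,s_i]$ contain a large cycle, or $l$ if there is no such time.
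- $V_i$ is the vertex set of $A[t_i,s_i]$.
- $t_{i+1}$ is the time of the last visit of $A$ to $V_i$.
- $u_i$ is the first time in $[t_i,s_i]$ at which $f_{u_i}=f_{t_{i+1}}$.

The construction stops at some $t_n=l$. The walk $A[u_i,t_{i+1}]$ is closed. The walk $A[t_i,u_i]$ contains no large cycle, since a cycle cannot be completed at a new vertex. Moreover, $V_i\cap V_{i+1}=\{f_{t_{i+1}}\}$, and $V_i\cap V_j=\varnothing$ for $|i-j|\ge2$.

Erase the loops of each $A[t_i,u_i]$. The resulting paths and the return walk form a cycle $Y^*$. Fluxes of $p$ are nonnegative, so each of these paths has flux at most $\Lambda M$ by (9). The erased cycles are not large. Hence (10) gives

$$\frac{u_i-t_i}4-\tau\le\Lambda M+\frac{u_i-t_i}8.$$

Thus $u_i-t_i\le16\Lambda M$, and $\int_Ar\le n(16\Lambda+1)\tau$.

It remains to bound $n$. For each even $i\le n-2$, choose a large cycle $Y_i$ in $A[t_i,s_i]$. The part of $Y^*$ outside $V_i$ is a path, and it meets every $V_j$ with $|j-i|\ge2$. All the other chosen cycles therefore lie on the same side of $Y_i$. Let $O_i$ be the opposite side.

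For $j\ne i$, the connected set $O_i\cup Y_i$ misses $Y_j$ and contains $Y_i$, so it lies outside $O_j$. The regions $O_i$ are thus disjoint, and there are at most $64\Lambda^2$ of them. This proves (A6).

*Step 2: induction on $k$.* The quantity $\Delta(I)=\int_Ir-\tau m(I)/M$ is additive. It is nonpositive if $I$ avoids $W_1$.

If $k\le2$, then $\Delta(Y)\le2\tau$. This follows from (10) when all pieces are tight. Otherwise any tight piece ends outside $W_2$, so the whole of $Y$ avoids $W_1$.

For $k\ge3$, we prove that $\Delta(Y)\le C\tau(k-2)$. If two cyclically nonadjacent pieces share a vertex, split $Y$ there. The two resulting closed walks have $k_1,k_2\ge3$ pieces, with $k_1+k_2=k+2$, and induction applies.

Otherwise treat the adjacent pairs in turn. Find the first vertex of the earlier piece that lies on the later one, and remove the closed walk between the two visits. This removes $k$ closed walks of two pieces each. Every remaining piece meets the others only at its endpoints, so (A6) applies to the tight ones. Hence $\Delta(Y)\le C'\tau k\le3C'\tau(k-2)$, with $C'$ depending only on $\Lambda$. ∎

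*Proof of Theorem 1:* Apply (4) to $p^*-p$ to obtain $r$ with $\|r\|_\infty\le\delta$. Put $\tau=M\delta+C_2K$, with $C_2$ large. We shall prove that

$$\delta^2\le C\varepsilon K^\alpha(\tau/M)^{2\alpha/3}. \tag{A7}$$

The theorem follows by considering the cases $\delta\ge K/M$ and $\delta<K/M$. By (7), we may assume that $\tau<M$.

Put $\tau_j=8^j\tau$, and let $j^*$ be the first index with $\tau_{j^*}\ge M$. For $j<j^*$, put $B^j=B_{3\tau_j}$. Let $B^{j^*}$ be the set of all vertices, and put $l_j=2^j\lceil201(3\tau M^2)^{1/3}\rceil$. Then $l_j\le CM$ for $j\le j^*$. Proposition 4(ii) and Hölder's inequality give

$$\frac1N\sum_{f\in B^j}\gamma(f)\le C\varepsilon K^\alpha(\tau_j/M)^{2\alpha/3}. \tag{A8}$$

Tightness now refers to $\mathcal Q=\{p^*\}\cup\bigcup_{j<j^*}\mathcal Q_{3\tau_j}$, which has at most $CNK$ elements. For $k=1,2,3$, let $W_k$ be the set of terminal vertices of $k\tau$-tight walks with at least $l_0$ steps. Then $W_3\subset B^0$, and $W_1,W_2$ satisfy the hypothesis of Proposition 5.

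Run the chain for $n=\lceil M^3/\varepsilon\rceil$ steps and call the resulting walk $X$. Take $C_2$ large enough. By Proposition 3 and a union bound, the following holds with probability at least $1-1/n$:

$$\text{for every } j,\text{ each subwalk } I \text{ with }\Gamma(I)\le\tau_j/4+2\text{ is }\tau_j\text{-tight}. \tag{A9}$$

We work on this event and put $G_j=\sum_{t<n}g(X_t)1_{B^j}(X_t)$.

*Time spent outside $W_1$.* For $t\ge2l_{j^*}$, put $\Gamma_j=\Gamma(X[t-2l_j,t])$. If $X_t\notin W_1$, then $\Gamma_0>\tau/4$. Let $j<j^*$ be the largest index with $\Gamma_j>\tau_j/4$. Either $j+1=j^*$, or $X[t-2l_{j+1},t]$ is $\tau_{j+1}$-tight. In both cases $X[t-2l_j,t]$ lies in $B^{j+1}$, because $2l_j=l_{j+1}$. Summing over $t$ gives

$$m(X)\le2l_{j^*}+\sum_{j<j^*}\frac{8l_j}{\tau_j}G_{j+1}.$$

*Number of pieces.* Cut $X$ as follows. From a vertex of $W_2$, continue until $\Gamma$ first exceeds $\tau/4$. By (A9), this piece is $\tau$-tight and lies in $W_3$. Unless it is the last piece, it contributes more than $\tau/4$ to $G_0$. From a vertex outside $W_2$, continue while the walk stays outside $W_2$, and count the next step as a separate piece. Single steps are $\tau$-tight. This produces at most $C(1+G_0/\tau)$ pieces.

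Since the weights are balanced, every edge of positive weight lies on a cycle. We can therefore close $X$ with at most $N$ further steps, each counted as a piece. Proposition 5 yields

$$\int_Xr\le C\sum_{j\le j^*}8^{-j}G_j+C\tau N.$$

When (A9) fails, we use $\int_Xr\le n$. By stationarity,

$$\mathsf E\int_Xr=\frac{nN}\Pi\langle p^*-p\mid Dx_\varepsilon\rangle,\qquad\mathsf EG_j=\frac n\Pi\sum_{f\in B^j}\gamma(f).$$

Also, $\Pi\le CN$ by (8). Taking expectations and using (7) and (A8), we obtain

$$\delta^2\le C\varepsilon K^\alpha(\tau/M)^{2\alpha/3}\sum_{j\ge0}8^{-j(1-2\alpha/3)}+C\varepsilon\tau/M.$$

This proves (A7). ∎

*Proof of Theorem 2:* All constants in this proof are absolute. Let $p^*$ and $q$ be admissible fields, let $v$ be an image, and take $y=D^Tp^*$. Then $x^*=0$ and $x_\varepsilon=D^T(p^*-p)$.

Let $\Phi^*$ be the convex conjugate of $\Phi$, and let $\mathcal G$ be the average over pixels of the gap $\Phi(Dv)+\Phi^*(q)-q\cdot Dv$. Fenchel's inequality gives $\langle p-q\mid D(x_\varepsilon-v)\rangle\ge-\mathcal G$. Expanding, we find

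$$\langle p^*-q\mid Dv\rangle-\mathcal G\le\|x_\varepsilon\|\big(\|D^T(p^*-q)\|+\|v\|\big). \tag{A10}$$

To bound gaps, we use that $\Phi^*$ is radially nondecreasing. For $0<\zeta\le1$, define $t(\zeta)\ge0$ by $\varphi'(t(\zeta))=1-\zeta$. For both smoothings, $t(\zeta)\le\zeta^{\alpha-1}$, and $t(\zeta)\ge\zeta^{\alpha-1}/C$ when $\zeta\le1/2$.

*Case 1: $\varepsilon\ge M^{-2+2\alpha/3}$.* Here the first term of $\mathcal E$ is the larger. Put

$$\vartheta=\varepsilon^{1/(3-\alpha)}\ge M^{-2/3},\qquad l=\lceil\vartheta M\rceil,\qquad m=\lfloor M/(8l)\rfloor,\qquad\kappa=c_1\vartheta^{3/2},$$

with $c_1$ small. Mark the rows $j_k=\lceil M/4\rceil+kl$ for $1\le k\le2m$, and set

$$\zeta(j)=\min\Big\{1,\ \frac\kappa{12}+\frac8M\min_k|j-j_k|\Big\},\qquad f(i)=\frac{2i}{M-1}-1.$$

Choose $\sigma(j)\in[-1,1]$ with increments $O(1/l)$, equal to $(-1)^k$ when $|j-j_k|\le l/4$ and to $0$ outside $[j_1-l,j_{2m}+l]$. Define

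$$p^*=\Big(\frac\kappa2\big(\sigma(j)-\sigma(j-1)\big)\sum_{i'\le i}f(i'),\ 1-\zeta\Big),\qquad q=(0,\,1-\zeta-s),$$

where $s=\kappa(1-\zeta)-\kappa\sigma f/2\in[0,1-\zeta]$.

We have $|p_1^*|\le Cc_1\sqrt\vartheta$, and $\zeta\ge\vartheta$ wherever $p_1^*\ne0$. Both fields are therefore admissible. The field $(p_1^*,-\kappa\sigma f/2)$ is annihilated by $D^T$. It follows that $\|D^T(p^*-q)\|_\infty\le8\kappa$ and $\|y\|_\infty\le C$.

Put $A=c_2M\varepsilon\vartheta^{\alpha-1/2}$. Let $U=A(1+(-1)^kf)$ on row $j_k$, and $U=0$ on unmarked rows. Define $v$ by $v^{i,0}=0$ and $(Dv)_2=\varepsilon t(\zeta)+U$. Then $|(Dv)_1|\le4A/M$. This component vanishes unless $j_1<j\le j_{2m}$, and on those rows $t(\zeta)\ge\vartheta^{\alpha-1}/C$.

Comparison with the gradient $(0,\varepsilon t(\zeta))$ bounds the gap by

$$\zeta U+s\,(Dv)_2+\frac{CA^2}{M^2\varepsilon\vartheta^{\alpha-1}}.$$

The average of $\zeta U$ is $\kappa Am/(6M)$. The average of $p_1^*(Dv)_1$ equals that of $\kappa\sigma f(Dv)_2/2$, which is at least $\kappa Am/(3M)$. For small $c_2$, the left side of (A10) is thus at least

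$$\frac{\kappa Am}{6M}-\frac{CA^2}{M^2\varepsilon\vartheta^{\alpha-1}}\ge\frac{\varepsilon\vartheta^\alpha}C=\frac{\vartheta^3}C.$$

Since $\|v\|\le4mA/M+\varepsilon(\kappa/12)^{\alpha-1}\le C\vartheta^{3/2}$, we obtain $\|x_\varepsilon\|\ge\vartheta^{3/2}/C=\varepsilon^{3/(6-2\alpha)}/C$.

*Case 2: $\varepsilon<M^{-2+2\alpha/3}$.* With $c_3$ small, put

$$\beta=M^{-1/3},\quad l=K/\beta,\quad\mu_0=t(\beta^2),\quad A=c_3\mu_0/l,\quad\kappa=\sqrt{\varepsilon A/l},\quad\mu_1=\kappa/\varepsilon.$$

Then $\kappa$ is comparable to $\varepsilon^{1/2}M^{-\alpha/3}/K$, and $\kappa\le1/M$. Since $l^2/M\le M^{-1/21}$, we have $2\mu_0\le\mu_1\le1/\varepsilon$ for large $M$.

Let $z$ be the distance, in pixels, to the center of the grid, and let $u$ be the radial unit vector. Put $z_k=M/5+kl$ for $0\le k\le m=\lfloor M/(10l)\rfloor$. We call $\{z_0\le z\le z_m\}$ the *band*. Choose a smooth profile $\mu(z)\ge0$, supported in $[M/8,3M/8]$, such that with $\zeta=1-\varphi'(\mu)$ the following holds.

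- On $[z_0-l/2,z_m+l/2]$, $\mu$ is $l$-periodic and even about each $z_k$. It equals $\mu_1$ within $l/8$ of the points $z_k$ (the high plateaus), equals $\mu_0$ within $l/8$ of the points $z_k\pm l/2$ (the low plateaus), and is monotone in between.
- $\zeta$ is $C/M$-Lipschitz.
- Where $\zeta\le3/4$, $|\mu^{(k)}|\le C\beta^k\mu$ for $k\le3$.

Such a profile is obtained from a fixed smooth step function. For square root smoothing, interpolate $\ln\mu$ between the plateaus. For Huber smoothing, first interpolate $\mu$ from $\mu_0$ to $1$, and then $\ln\mu$ from $0$ to $\ln\mu_1\le K$. Beyond the periodic part, interpolate $\zeta$ from $\beta^2$ to $1$ over a length $M/16$.

Put $v=(\varepsilon/M)\int_0^z\mu$ and $q_0=\nabla\Phi(Dv)$. We claim that $\|D^Tq_0\|_\infty\le C$. Terms of size $O(1/M)$ in $q_0$ may be ignored. Near pixels with $\zeta\ge1/2$, $q_0=(1-\zeta)u+O(1/M)$, and the claim is clear. Elsewhere, $|Dv|=\varepsilon\mu(z')(1+O(1/M))$ for some $|z'-z|\le1$, so that $|q_0|=1-\zeta(z)+O(1/M)$. With $k_1=\mu'/\mu$ and $k_2=\mu''/\mu$, Taylor's formula gives

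$$(Dv)_i=\varepsilon\mu\big(u_i+k_1u_i^2/2+k_2u_i^3/6+O(1/M)\big).$$

Consequently, for fixed polynomial maps $P_0$ (scalar valued), $P_1$, and $P_2$,

$$\frac{Dv}{|Dv|}=u+k_1P_0(u)u^\perp+k_1^2P_1(u)+k_2P_2(u)+O(1/M).$$

The second term has divergence and second derivatives of size $O(1/M)$. The other displayed terms are $C/M$-Lipschitz. This proves the claim.

Next choose a smooth $l$-periodic function $G$, odd about $z_0$ and zero within $l/100$ of it, with $|G^{(k)}|\le Cl^{-k}$ for $k\le2$. Let it decrease from $1$ to $-1$ on the high plateaus, increase back on the low plateaus, and be constant in between. Put

$$a=\tfrac12u_1u_2(u_1-u_2),\qquad\psi=Aa\int_{z_0}^zG/\mu$$

in the band, and $\psi=0$ elsewhere. The integral vanishes near each $z_k$, and its modulus is at most $l/\mu(z)$ by the monotonicity of $\mu$. Define

$$b_{(i,j)}=\big(\psi(i+\tfrac12,j+\tfrac12)-\psi(i+\tfrac12,j-\tfrac12),\ \ \psi(i-\tfrac12,j+\tfrac12)-\psi(i+\tfrac12,j+\tfrac12)\big).$$

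Then $D^Tb=0$, $b$ is supported in the band, and $|b|\le CA/\mu$. Expand each component of $b$ and $Dv$ at the midpoint of its edge. Since $\beta^2\le l/M$, we find in the band

$$\begin{aligned}b\cdot Dv&=\varepsilon A\big(a\,u_1u_2\,[G(z+u_1/2)-G(z+u_2/2)]+O(l/M)\big)\\&=\varepsilon A\big(a^2G'+O(l/M)\big).\end{aligned} \tag{A11}$$

The term $a^2G'$ is a grid effect: it arises because the two edges have different midpoints.

In the band, put $\chi=\min\{1,a^2l\max\{-G',0\}\}$ and

$$s=\kappa(1-\chi)+C_3\Big(\frac{Al}{M\mu}+\frac{A^2}{\mu^2}\Big).$$

Outside the band, put $s=\kappa$. Set $q=(1-s)q_0$. In the band, (A11) and $|Dv|=\varepsilon\mu(1+O(\beta))$ give

$$|q+b|\le|q|+\frac A\mu\big(a^2G'+O(l/M)\big)+|b|^2.$$

On the high plateaus, $Aa^2G'/\mu\le-\kappa\chi$. On the low plateaus, $Aa^2G'/\mu\le\beta^2/2$ and $|q|\le1-s-\beta^2/2$. Between them $G'=0$, and $|q|\le1-s$ everywhere. For a large $C_3$ independent of $c_3$, it follows that $|q+b|\le1-\kappa$ at every pixel.

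Thus $p^*=(q+b)/(1-\kappa)$ is admissible, and $D^T(p^*-q)=\kappa y$. The function $s$ changes by $O(1/M)$ between adjacent pixels. Indeed, $A^2/\mu^2$ is $C\beta^3$-Lipschitz in the band and equals $\kappa^2l^2\le1/M$ at its border, while the other terms are $O(1/M)$. Hence $\|y\|_\infty\le C$.

The gap is at most $s\,q_0\cdot Dv$. The left side of (A10) is therefore at least the average of $(\kappa-s)\,q_0\cdot Dv/(1-\kappa)$. In the band, $q_0\cdot Dv$ is comparable to $\varepsilon\mu$. Moreover, $\chi$ exceeds a positive constant on a fixed proportion of the pixels, all on high plateaus. For some absolute $c_4>0$, this average is thus at least

$$\frac{\varepsilon A}l\Big(c_4-C\frac{l^2}M-Cc_3\Big)\ge\frac{c_4}2\kappa^2,$$

provided that $c_3$ is small and $M$ is large. Since $\|v\|\le\varepsilon\mu_1=\kappa$, (A10) gives $\|x_\varepsilon\|\ge\kappa/C$. ∎

*Proof of Corollary 6:* We have $K\le CK_0+\ln(1/c_\Lambda)$. For small $c_\Lambda$, Theorem 1 therefore gives $\|x_\varepsilon-x^*\|\le\eta/2$. The objective in (2) is $1$-strongly convex, and its gradient is Lipschitz with constant $\beta=1+8M^2/\varepsilon$. By [14, Section 2.2.1], the accelerated iterates satisfy

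$$\|x_k-x_\varepsilon\|^2\le(1+\beta)\big(1-\beta^{-1/2}\big)^k\|x_\varepsilon\|^2.$$

Since $\|x_\varepsilon\|\le\Lambda$, at most $CK_0M/\sqrt\varepsilon$ iterations give $\|x_k-x_\varepsilon\|\le\eta/2$. ∎
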